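# Velocity Estimation for Stochastic Interpolants beyond the Monte Carlo Rate: Sharp Dimension-Free Query Bounds for Gaussian Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of an unnormalized density and its score are needed to compute the probability flow of a linear stochastic interpolant. The target is the Gaussian convolution of a measure on a ball, with fixed and known radius and noise level. Evaluations are exact, and other computation is not counted. In every dimension, $N$ evaluations give the velocity at a prescribed point with root mean square error $O(1/N)$, compared with the Monte Carlo rate $N^{-1/2}$. The same rate holds for the endpoint of a trajectory started from the interpolant distribution. The whole velocity field at a fixed intermediate time can be learned with $L^2$ error $O(N^{-1/2})$. We prove matching lower bounds for all three tasks, valid for adaptive randomized algorithms when the dimension is at least a constant multiple of $N$. Thus the cost $\widetilde O(d^2\delta^{-4})$ that Duan et al. obtain for a velocity of accuracy $\delta$ can be reduced to $O(1/\delta)$, and no smaller dimension-free order is possible.

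## 1 Introduction

Flow-based samplers carry Gaussian noise to a target distribution along an ordinary differential equation (ODE) [1]. If the target is known only through an unnormalized density, the velocity of this ODE is a posterior expectation that must be estimated from evaluations of the target. These estimates dominate the cost of the sampler.

Existing estimators average over posterior samples, produced by Langevin dynamics [9, 11] or importance weighting [20]. Duan, Jiao, Steidl, Wald, Yang and Zhang [6] analyze Langevin-based estimators when the target is a Gaussian convolution of a compactly supported measure. At times when the posterior is strongly log-concave, their Lemmas 6.1 and 6.2 reach accuracy $\delta$ with $\widetilde O(d^2\delta^{-4})$ score evaluations. Their analysis of the ODE then follows a trajectory to accuracy $\varepsilon$ with $\widetilde O(d^{5/2}\varepsilon^{-5})$ evaluations.

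Known tools remove the dimension from the velocity bound. The posterior is a log-Lipschitz perturbation of a Gaussian, so it can be sampled exactly at dimension-free expected cost [21]. Averaging then costs $O(\delta^{-2})$. It is less clear that the exponent two can be lowered. That exponent is essentially necessary for normalizing constants of general smooth, strongly log-concave densities [8]. Control variates based on smoothness [2, 18] improve the rate, but the gain fades as the dimension grows. Work on the query complexity of diffusion sampling, such as [7, 22], takes velocity evaluations as given.

A dimension-free improvement is known for quadratic integrands. The Hutch++ algorithm [17] estimates the trace of a positive semidefinite matrix to relative error $\delta$ with $O(1/\delta)$ matrix-vector products, and this is optimal [13, 16]. It recovers the matrix on a dominant subspace and applies Monte Carlo to the remainder. This does not extend directly to higher degree. A form of degree $k$ on an $N$-dimensional subspace has order $N^k$ coefficients, whereas $N$ gradients supply only $N^2$ numbers.

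In this work, we show that the Hutch++ rate nevertheless holds for Gaussian convolutions, whose densities involve forms of every degree. We also show that it is the best dimension-free rate.

### 1.1 Contributions

All results assume a Gaussian convolution target (Assumption 1) and count exact evaluations of the density and score. The upper bounds hold in every dimension. The lower bounds require $d$ to be at least a constant multiple of the number $N$ of queries.

1. The minimax error for one velocity evaluation is of order $1/N$. In the strongly log-concave regime of [6], we also determine its dependence on time, radius and noise level up to absolute constants (Theorem 6.3).
2. The minimax error for the whole velocity field at a fixed time is of order $N^{-1/2}$ (Theorem 6.4).
3. The minimax error for the endpoint of one trajectory, started from the interpolant distribution, is of order $1/N$ (Theorem 6.5).
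4. The upper bounds rest on a new recovery result. Moment forms of every degree can be learned from $N$ queries with squared error $O(1/N)$, independently of the dimension (Proposition 4.1).

Our estimators use exact arithmetic and optimization over measures. We make no claim about their running time.

### 1.2 Organization

Section 2 collects standard results, and Section 3 defines the query model. Sections 4 and 5 construct the estimators for the velocity and the flow. Section 6 gives the hard targets and the main theorems, and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminaries

We write $\gamma$ for the standard Gaussian measure or density, $G$ for a vector with this law, and $\gamma(h)=\int h\,d\gamma$. The norm of $L^q(\gamma)$ is $\|\cdot\|_q$, and $\|\cdot\|=\|\cdot\|_2$. Euclidean and Frobenius norms are written $|\cdot|$. The product $v\cdot w=\sum_jv_jw_j$ is bilinear, also for complex vectors.

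The positive constants $C,c$ are absolute. The constants $C',c'$ may depend on the radius, the noise level and the fixed times, but not on the dimension, the number of queries or the target. All may change from line to line.

**Theorem 2.1** (see [12]). *A scalar or vector-valued polynomial $h$ of degree at most $k$ satisfies*
$$\operatorname{Var}_\gamma(h)\le\|\nabla h\|^2\le k\operatorname{Var}_\gamma(h),\qquad \|h\|_q\le(q-1)^{k/2}\|h\|\quad(q\ge2).$$

**Theorem 2.2** ([4, Theorems 2.1 and 2.2]). *Let $\mathcal K$ be a convex set of probability measures, closed in total variation. If $\mathrm{KL}(\cdot\,\|\,\tilde\kappa)$ is finite somewhere on $\mathcal K$, it has a unique minimizer $\kappa^+$ there. Moreover, $\mathrm{KL}(\kappa\|\kappa^+)\le\mathrm{KL}(\kappa\|\tilde\kappa)$ for all $\kappa\in\mathcal K$.*

We call $\kappa^+$ the projection of $\tilde\kappa$ onto $\mathcal K$. A GOE matrix is a symmetric random matrix with density proportional to $e^{-\operatorname{tr}W^2/4}$.

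**Theorem 2.3** (see [5] and [10, Section 10]). *Let $\Omega$ be an $n_1\times n_2$ standard Gaussian matrix, let $T$ be a fixed matrix, and let $s>0$. Each of the bounds*
$$s_{\min}(\Omega)\ge\sqrt{n_2}-\sqrt{n_1}-s\quad(\text{if }n_1\le n_2),\qquad \|T\Omega\|_{\rm op}\le|T|+(\sqrt{n_2}+s)\|T\|_{\rm op}$$
*fails with probability at most $e^{-s^2/2}$. A $K\times K$ GOE matrix satisfies $\mathbb P(\|W\|_{\rm op}>4\sqrt K)\le2e^{-K}$.*

Finally, if $\theta$ is uniform on the unit sphere of $\mathbb R^K$ and $\omega$ is $1$-Lipschitz, then (see [15])
$$\mathbb E\theta\theta^\top=I/K,\qquad \mathbb Ee^{v\cdot\theta}\le e^{|v|^2/(2K)},\qquad \mathbb E|\omega(\theta)-\mathbb E\omega(\theta)|^4\le C/K^2.\tag{2.1}$$

## 3 Query Model for Stochastic Interpolants

We use the class of targets from [6].

**Assumption 1.** The target $p_1$ is the density of $X_1=Y+\sigma\Xi$ in $\mathbb R^d$, where $|Y|\le R$ almost surely and $\Xi\sim\gamma$ is independent of $Y$. The numbers $R,\sigma>0$ are known, and the law of $Y$ is otherwise arbitrary.

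Let $X_0\sim\gamma$ be independent of $X_1$, and let $p_t$ be the density of $X_t=tX_1+(1-t)X_0$. The velocity is $u(t,x)=\mathbb E[X_1-X_0\mid X_t=x]$. The flow, defined by $\partial_t\psi=u(t,\psi)$ and $\psi(T_0,x)=x$, carries $p_{T_0}$ to $p_t$ [1, 6].

A **query** at $x$ returns $\log p_1(x)$ up to a fixed unknown additive constant, together with $\nabla\log p_1(x)$. Algorithms may be randomized and adaptive, and may do arbitrary measurable computations with real numbers. Define
$$\begin{aligned}
\mathcal E_{\rm point}(N)&=\inf\sup\ \mathbb E\big[|\hat u-u(t,x)|^2\big]^{1/2},\\
\mathcal E_{\rm field}(N)&=\inf\sup\ \mathbb E\big[\|\hat u-u(t,\cdot)\|_{L^2(p_t)}^2\big]^{1/2},\\
\mathcal E_{\rm flow}(N)&=\inf\sup\ \mathbb E\big[|\hat\psi-\psi(T_1,X_{T_0})|^2\big]^{1/2}.
\end{aligned}$$
Each infimum is over algorithms with at most $N$ queries. Each supremum is over targets and additive constants. In the first task $(t,x)$ is given. In the second, the output is a function that can be evaluated without further queries. In the third, the algorithm receives $X_{T_0}\sim p_{T_0}$ before it starts.

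It is convenient to rescale. Set
$$\zeta_t^2=\sigma^2t^2+(1-t)^2,\quad a=\frac{\sigma t}{\zeta_t},\quad b=\sqrt{1-a^2}=\frac{1-t}{\zeta_t},\quad r=\frac R\sigma,\quad \rho_t=br.$$
Let $\mu$ be the probability measure proportional to $e^{-|y|^2/2}$ times the law of $Y/\sigma$. Every probability measure on the ball of radius $r$ arises in this way. With
$$L(w)=\int e^{w\cdot y}\mu(dy),$$
we have $p_1(\sigma w)\propto\gamma(w)L(w)$. A query is therefore an evaluation of $(L,\nabla L)$ up to a fixed positive factor. One query at the origin determines this factor, since $L(0)=1$. Put
$$B(a,z)=\mathbb EL(az+bG),\qquad V(a,z)=\mathbb E\nabla L(az+bG),\qquad m=V/B.$$

**Lemma 3.1** (Rescaled flow). *Let Assumption 1 hold.*

1. *The vector $X_t/\zeta_t$ has density $\pi_a=\gamma B(a,\cdot)/B(0,0)$, and*
$$u(t,x)=\frac{\dot\zeta_t}{\zeta_t}x+\frac{\sigma b}{\zeta_t}\,m\Big(a,\frac{x}{\zeta_t}\Big).$$
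*The rescaled trajectory $z_a=\psi(t,x)/\zeta_t$ solves $dz_a/da=m(a,z_a)$.*
2. *We have $|m|\le r$, and the first two $z$-derivatives of $m$ have operator norm at most $C'$. Also $1\le B(0,0)\le e^{r^2/2}$ and $\|B(a,\cdot)^{\pm1}\|_q\le e^{(q+1)r^2/2}$ for $q\ge1$.*
3. *Fix $t<1$ and $x$. Then $\mathcal E_{\rm point}(N)$ equals $\sigma/\zeta_t$ times the minimax error for estimating $m(0,0)$ from $N$ queries, where $\mu$ ranges over the probability measures on the ball of radius $\rho_t$.*

The proof is in Appendix A. The log-concavity constant in [6, Proposition 4.1] equals $\zeta_t^2(1-\rho_t^2)/(\sigma(1-t))^2$. The regime $t>T^*$ studied there is thus exactly the regime $\rho_t<1$.

## 4 Velocity Estimators from Moment Forms

### 4.1 Learning the moment forms

Let $\mu$ be supported in the ball of radius $\rho$. Then $L=\sum_{k\ge0}\rho^kf_k/k!$, where
$$f_k(x)=\int(x\cdot y)^k\,\bar\mu(dy)$$
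and $\bar\mu$ is $\mu$ rescaled to the unit ball.

**Proposition 4.1** (Recovery of moment forms). *For all $d,N\ge1$, there is an algorithm with at most $N$ non-adaptive queries that returns polynomials $\hat f_k$ of degree at most $k$ and vectors $\hat v_k$ such that, for every $k\ge2$,*
$$\mathbb E\|f_k-\hat f_k\|^2\le\frac{(Ck)^k}{N},\qquad \mathbb E\Big[|\gamma(f_k-\hat f_k)|^2+|\gamma(\nabla f_k)-\hat v_k|^2\Big]\le\frac{(Ck)^k}{N^2}.$$
*For $k=0,1$ all these errors vanish.*

We describe the algorithm here and analyze it in Appendix B. First, $k$ queries give $\nabla f_k(x)$ to any prescribed tolerance. Indeed,
$$\frac{k}{\rho^k\tau^{k-1}}\sum_{j=0}^{k-1}(-1)^{k-1-j}\binom{k-1}{j}\nabla L(j\tau x)=k\int y\Big(\frac{e^{\tau\rho\,x\cdot y}-1}{\tau\rho}\Big)^{k-1}\bar\mu(dy),$$
which tends to $\nabla f_k(x)$ as $\tau\to0$, uniformly in $\bar\mu$. This also gives $f_k(x)=x\cdot\nabla f_k(x)/k$. For $k=2$ it gives products with $\Sigma=\int yy^\top\bar\mu(dy)$.

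Fix $k\ge2$ and $M=2^J$ with $J\ge1$, and write $f=f_k$. We may assume $d\ge2M$. Otherwise we add dummy coordinates and integrate them out at the end, which increases none of the errors.

**Lemma 4.2** (Covariance majorant). *With $32M$ non-adaptive queries one can compute $S=\Sigma'+17I/M$, where $\Sigma'\succeq0$ and $\operatorname{tr}\Sigma'\le1$, such that $\Sigma\preceq S$ with probability at least $1-2e^{-M/2}$.*

This is a variant of the randomized range finder [10], proved in Appendix A. Use the eigenvectors of $S$ as coordinates, with eigenvalues $s_1\ge\dots\ge s_d>0$, and put $s_0=1$. Split the coordinates into blocks
$$I_l=\{2^{l-1},\dots,2^l-1\}\quad(1\le l\le J),\qquad I_{J+1}=\{M,\dots,d\}.$$
Let $Q_l$ be the projection onto the coordinates in $I_l$, and let $\lambda_l=s_{2^{l-1}}$. By monotonicity,
$$\sum_{l=1}^{J+1}2^l\lambda_l\le4\sum_{j=1}^Ms_j\le72.\tag{4.1}$$
Let $\mathsf E_l$ be Gaussian conditional expectation given the first $l$ blocks. Thus $\mathsf E_0h=\gamma(h)$ and $\mathsf E_{J+1}h=h$.

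For $l\le J$ and $w=(w_0,\dots,w_{2^l-1})\in\mathbb C^{2^l}$, define
$$q_{k,w}(x)=\mathbb E_{x_0\sim\mathcal N(0,1)}\Big(\sum_{j=0}^{2^l-1}w_jx_j\Big)^k.$$
Let $\mathcal K_l$ be the set of probability measures $\kappa$ on $\mathbb C^{2^l}$ such that
$$\int|w|^{2k-2}|v\cdot w|^2\,\kappa(dw)\le100^k\lambda_l|v|^2\quad\text{for all real }v\text{ supported in }I_l.\tag{4.2}$$
Let $\xi\in\mathbb C^{2^l}$ have independent, centered, circularly symmetric Gaussian entries with $\mathbb E|\xi_j|^2=s_j/k$. Finally, set
$$\Lambda=k(1200k)^k,\qquad \eta_l=\frac1{8k\Lambda\lambda_l},\qquad \chi(s)=\max\{-1,\min\{s,1\}\}.$$

**Algorithm 1** (Learning one moment form).

1. Compute $S$. For each $l\le J$, initialize $\kappa_l$ as the law of $\xi$.
2. Repeat $M$ times:
   - Form $\phi=\sum_{l\le J}\operatorname{Re}\int(q_{k,w}-\mathsf E_{l-1}q_{k,w})\,\kappa_l(dw)$.
   - Draw $x\sim\gamma$ and measure a vector $g$ with $|g-\nabla(f-\phi)(x)|\le M^{-2}$.
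   - For each $l\le J$, put $\Gamma_l(w)=\operatorname{Re}\big(Q_lg\cdot\nabla q_{k,w}(x)\big)$. Multiply $\kappa_l$ by $e^{\chi(\eta_l\Gamma_l)}$, normalize, and project onto $\mathcal K_l$.
3. Let $\bar f$ be the average of the $M$ polynomials $\phi$. Replace it by $0$ if $\|\nabla\bar f\|^2>4\Lambda$.
4. At $M$ fresh points $x_i\sim\gamma$, measure $f$ and $\nabla f$ to tolerance $M^{-2}$. Using these values, return
$$\hat f=\bar f+\frac1M\sum_i(f-\bar f)(x_i),\qquad \hat v=\gamma(\nabla\bar f)+\frac1M\sum_i\nabla(f-\bar f)(x_i).$$

The update is an exponentiated gradient step [14]. Bounded influence functions and Gaussian perturbation of a parameter are familiar from PAC-Bayesian estimation [3]. Step 4 is the classical use of an approximation as a control variate [2, 17].

Two features make the rate dimension-free. The model at level $l$ has entropy cost of order $2^l$, but (4.2) permits a step size of order $1/\lambda_l$, and the resulting costs are summable by (4.1). In addition, circular complex noise gives finite entropy without changing the mean of any polynomial in $w$. We therefore avoid a discretization and its logarithmic loss.

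### 4.2 Surrogate target

The learned forms can be replaced by those of a true Gaussian convolution.

**Proposition 4.3** (Surrogate target). *Under Assumption 1, $N$ non-adaptive queries give a probability measure $\hat\mu$ on the ball of radius $r$ with the following property. If $\hat L(w)=\int e^{w\cdot y}\hat\mu(dy)$ and $F=L-\hat L$, then*
$$\Delta:=\big\||F|+|\nabla F|+|\nabla^2F|\big\|_{32}\qquad\text{satisfies}\qquad\mathbb E\Delta^4\le C'/N^2.$$

The proof is in Appendix B. We write $\hat B,\hat V,\hat m,\hat\pi_a$ for the quantities associated with $\hat\mu$. They require no further queries.

## 5 Corrected Flow ODE

Let $a_0<a_1$ correspond to $T_0<T_1$, and put $z=X_{T_0}/\zeta_{T_0}$. Let $\hat z_a$ solve $d\hat z_a/da=\hat m(a,\hat z_a)$ with $\hat z_{a_0}=z$. One query gives the correction
$$\Psi(a,G)=\frac{\nabla F(w)-\hat m(a,\hat z_a)F(w)}{\hat B(a,\hat z_a)},\qquad w=a\hat z_a+bG.$$
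Draw $n$ independent pairs $(\alpha_i,G_i)$, with $\alpha_i$ uniform on $[a_0,a_1]$ and independent of $G_i$. Solve
$$\tilde z_a=z+\int_{a_0}^a\hat m(s,\tilde z_s)\,ds+\frac{a_1-a_0}{n}\sum_{i:\,\alpha_i\le a}\Psi(\alpha_i,G_i),\tag{5.1}$$
omitting the last term if $n=0$. Return $\hat\psi=\zeta_{T_1}\tilde z_{a_1}$.

**Proposition 5.1** (Error of the corrected flow). *Let Assumption 1 hold and $0\le T_0<T_1\le1$. With $N\ge1$ queries for the surrogate and $n\ge0$ further queries,*
$$\mathbb E\big[|\hat\psi-\psi(T_1,X_{T_0})|^2\big]^{1/2}\le C'\Big(\frac1N+\frac1{\sqrt{N(n+1)}}\Big).$$
*Moreover, $\mathbb E\|m(a,\cdot)-\hat m(a,\cdot)\|_{L^2(\pi_a)}^2\le C'/N$ for every $a\in[0,1]$.*

The proof is in Appendix C. The surrogate can be shared among particles. To move $n_{\rm p}$ particles with error $\varepsilon\le1$ each, one may take $N\asymp\sqrt{n_{\rm p}}/\varepsilon$ and $n=\lfloor N/n_{\rm p}\rfloor$, or $N\asymp\varepsilon^{-2}$ and $n=0$. The total cost is at most $C'\min\{\sqrt{n_{\rm p}}/\varepsilon,\ \varepsilon^{-2}\}$.

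## 6 Non-Asymptotic Minimax Rates

### 6.1 Hard targets

Targets satisfying Assumption 1 are analytic, so one cannot hide a perturbation in a region that no query visits. We instead use a family for which each query reveals only one matrix-vector product.

**Example 6.1** (A point and an ellipsoid). Let $K\ge4$ be even, $d\ge K+1$ and $0<\varrho\le1/2$. Write $w=(w_0,w')\in\mathbb R\times\mathbb R^K$; further coordinates play no role. Call a symmetric matrix $A$ *admissible* if $I\preceq A\preceq3I$. With $\theta$ uniform on the unit sphere, set
$$\mu_A=\tfrac12\delta_{(-\varrho,0)}+\tfrac12\operatorname{Law}(\varrho,\varrho A^{1/2}\theta).$$
This measure lies in the ball of radius $2\varrho$, and
$$L(w)=\tfrac12e^{-\varrho w_0}+\tfrac12e^{\varrho w_0}\Phi(w'^\top Aw'),\qquad \Phi(s)=\mathbb E\cosh(\varrho\sqrt s\,\theta_1).\tag{6.1}$$
We choose the additive constant so that queries return $(L,\nabla L)$. The reply at $w$ is then determined by $Aw'$. However, the relative weight of the two parts of the target is $\mathbb Ee^{\varrho^2\theta^\top A\theta/2}$, which is sensitive to the trace of $A$.

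We take $A=2I+W/(4\sqrt K)$ with $W$ a GOE matrix. It is admissible with probability at least $1-2e^{-K}$.

**Lemma 6.2** (The unqueried block). *Fix the input and the internal randomness of an algorithm that makes at most $K/2$ queries to (6.1).*

1. *Its output is determined by a transcript of $K/2$ matrix-vector products. The transcript also determines an orthogonal projection $P$ of rank $K/2$ and the matrix $W-PWP$. Given the transcript, $PWP$ is a GOE matrix on the range of $P$.*
2. *Let $\lambda>0$. Suppose a real functional $\mathcal T$ satisfies $\mathcal T(A+sP)-\mathcal T(A)\ge\lambda s$ whenever $s>0$, $P$ is an orthogonal projection of rank $K/2$, and both matrices are admissible. Then any real output $\hat{\mathcal T}$ satisfies, for every $\tau>0$,*
$$\mathbb P\Big(A\text{ admissible},\ |\hat{\mathcal T}-\mathcal T(A)|\ge\frac{\lambda\tau}{2K}\Big)\ge\mathbb P(|G_1|\ge\tau)-2e^{-K}.$$

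The idea of this lemma comes from lower bounds for eigenvector and trace estimation [13, 16, 19]. A proof is included in Appendix D.

### 6.2 Main results

**Theorem 6.3** (One velocity evaluation). *Let Assumption 1 hold, $t\in[0,1)$, $x\in\mathbb R^d$ and $N\ge1$. In every dimension,*
$$\mathcal E_{\rm point}(N)\le C\,\frac{\sigma}{\zeta_t}\,\frac{\rho_t^3\,e^{C\rho_t^2}}{N},$$
*and non-adaptive queries suffice. If $d\ge2N+3$, then*
$$\mathcal E_{\rm point}(N)\ge c\,\frac{\sigma}{\zeta_t}\,\frac{\min\{\rho_t,1\}^3}{N}.$$

In particular, if $\rho_t\le1$ and $d\ge2N+3$, then up to absolute constants
$$\mathcal E_{\rm point}(N)\asymp\frac{(1-t)^3R^3}{\sigma^2\big(\sigma^2t^2+(1-t)^2\big)^2}\cdot\frac1N.$$
This covers all times allowed in Lemmas 6.1 and 6.2 of [6]. The upper bound also holds at earlier times, when the posterior may be multimodal.

**Theorem 6.4** (The whole velocity field). *Let Assumption 1 hold and fix $t\in(0,1)$. Then $\mathcal E_{\rm field}(N)\le C'/\sqrt N$ for all $d,N\ge1$. If $d\ge C'N$, then $\mathcal E_{\rm field}(N)\ge c'/\sqrt N$.*

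Thus the order $\delta^{-2}$ that Monte Carlo spends on one point is enough to learn the entire field.

**Theorem 6.5** (One trajectory). *Let Assumption 1 hold and fix $0\le T_0<T_1\le1$. Then $\mathcal E_{\rm flow}(N)\le C'/N$ for all $d,N\ge1$. If $d\ge C'N$, then $\mathcal E_{\rm flow}(N)\ge c'/N$.*

The three theorems are proved in Appendix D. The choice $T_0=0$, $T_1=1$ is allowed, so the upper bound needs neither an initialization stage nor early stopping.

**Remark 6.6** (Trajectories and samples). The proofs of Theorems 6.5 and 6.6 in [6] control the Wasserstein error through the distance between exact and computed trajectories. By our Theorem 6.5, reducing that distance to $\varepsilon$ takes order $1/\varepsilon$ queries in high dimension, whatever estimator and integrator are used. This is not a lower bound for sampling. Since $\log L$ is $r$-Lipschitz, an exact sample can be drawn with an expected number of queries depending only on $r$ [21].

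## 7 Conclusions

For Gaussian convolutions with fixed radius and noise level, the dimension-free query complexity at accuracy $\delta$ is $\Theta(1/\delta)$ for one velocity or one trajectory. It is $\Theta(1/\delta^2)$ for the whole velocity field.

We have not determined the rates when $d$ is much smaller than $N$, or the sharp dependence on a large radius. We also do not know whether the many-particle bound of Section 5 is optimal for intermediate numbers of particles, or whether the rate $1/N$ can be reached in polynomial time.

## A Auxiliary Results

**Proof of Lemma 3.1.** Gaussian integration gives
$$B(a,z)=\int e^{az\cdot y+b^2|y|^2/2}\mu(dy),$$
and $V$ is the same integral with an extra factor $y$. The vector $X_t/\zeta_t$ is $aY/\sigma$ plus an independent standard Gaussian. Hence it has density $\pi_a$, and $m(a,z)=\mathbb E[Y/\sigma\mid X_t=\zeta_tz]$. Gaussian regression yields
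$$\mathbb E[\sigma\Xi-X_0\mid X_t,Y]=\frac{\dot\zeta_t}{\zeta_t}(X_t-tY).$$
Part 1 follows from $1-t\dot\zeta_t/\zeta_t=b/\zeta_t$ and $\dot a=\sigma b/\zeta_t^2$.

The first two derivatives of $m$ are $a$ times the posterior covariance and $a^2$ times the third central moment of $Y/\sigma$. They are bounded in terms of $r$. With $\bar y$ the mean of $\mu$, Jensen's inequality gives
$$e^{az\cdot\bar y}\le B(a,z)\le e^{r^2/2}\int e^{az\cdot y}\mu(dy).$$
Since $\|e^{az\cdot y}\|_q\le e^{qr^2/2}$ for $|y|\le r$, part 2 follows.

For part 3, put $z=x/\zeta_t$. Let $\mu'$ be the image of $e^{az\cdot y}\mu(dy)/L(az)$ under $y\mapsto by$. This is a bijection onto the probability measures on the ball of radius $\rho_t$. The transform of $\mu'$ is $L(az+bw)/L(az)$, so queries to the two measures are equivalent. The quantity $m(0,0)$ for $\mu'$ equals $b\,m(a,z)$ for $\mu$. Now apply part 1. ∎

**Proof of Lemma 4.2.** Draw a standard Gaussian $d\times16M$ matrix $\Omega$ and measure $\Sigma\Omega$, using two queries per column. Choose any $\Sigma'\succeq0$ of trace at most one that fits the measurements within their tolerance. Such a matrix exists, since $\Sigma$ is one. Take the tolerance small enough to ensure
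$$\|(\Sigma-\Sigma')\Omega\|_{\rm op}\,(2+\|\Omega\|_{\rm op})\le1/M.$$

In an eigenbasis of $\Sigma$, let the subscript 1 denote the leading $M$ coordinates and the subscript 2 the rest. Then $\|\Sigma_2\|_{\rm op}\le1/M$ and $\operatorname{tr}\Sigma_2\le1$. By Theorem 2.3 with $s=\sqrt M$, with probability at least $1-2e^{-M/2}$,
$$s_{\min}(\Omega_1)\ge2\sqrt M,\qquad\|\Sigma_2^{1/2}\Omega_2\|_{\rm op}\le6.$$
For a unit vector $v$, put $w=\Omega\Omega_1^+v_1$. Then $w_1=v_1$ and $|\Omega_1^+v_1|\le1/(2\sqrt M)$, so $|\Sigma^{1/2}(v-w)|\le4/\sqrt M$. Therefore
$$v^\top\Sigma'v\ge(2v-w)^\top\Sigma'w\ge(2v-w)^\top\Sigma w-\frac1M=v^\top\Sigma v-|\Sigma^{1/2}(v-w)|^2-\frac1M\ge v^\top\Sigma v-\frac{17}M.\qquad∎$$

## B Proofs of Section 4

**Proof of Proposition 4.1.** We first analyze Algorithm 1. In Steps 1–4 we condition on $S$ and assume $\Sigma\preceq S$.

*Step 1. Exact representation with small entropy.* For $|y|\le1$ and $l\le J$, put
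$$w(y)=\Big(\big(\textstyle\sum_{j\ge2^l}y_j^2\big)^{1/2},\,y_1,\dots,y_{2^l-1}\Big).$$
Then $|w(y)|\le1$ and $\mathsf E_l(x\cdot y)^k=q_{k,w(y)}(x)$. Let $\kappa_l^*$ be the law of $w(y)+\xi$, with $y\sim\bar\mu$ independent of $\xi$. Every nonconstant monomial in $\xi$ has mean zero by circular symmetry. Since $q_{k,w}$ is a polynomial in $w$,
$$\mathsf E_lf=\int q_{k,w}\,\kappa_l^*(dw).\tag{B.1}$$
By convexity of relative entropy and $\Sigma_{jj}\le s_j$,
$$\mathrm{KL}\big(\kappa_l^*\,\|\operatorname{Law}(\xi)\big)\le\int\sum_{j=0}^{2^l-1}\frac{k\,w_j(y)^2}{s_j}\,\bar\mu(dy)\le k2^l.\tag{B.2}$$

We check that $\kappa_l^*\in\mathcal K_l$. As $\mathbb E|\xi|^2\le19/k$, Theorem 2.1 bounds the $L^{4k}$ norm of $1+|\xi|$ by $1+\sqrt{76}\le10$. For real $v$ supported in $I_l$,
$$\int(v\cdot y)^2\bar\mu(dy)\le\lambda_l|v|^2,\qquad(\mathbb E|v\cdot\xi|^4)^{1/2}\le\frac{\sqrt2}{k}\lambda_l|v|^2\le\lambda_l|v|^2.$$
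By Cauchy–Schwarz, the left side of (4.2) is at most
$$2\,\mathbb E\big[(1+|\xi|)^{2k-2}\big((v\cdot y)^2+|v\cdot\xi|^2\big)\big]\le4\cdot100^{k-1}\lambda_l|v|^2.$$

The same calculation with $y=0$ gives $\operatorname{Law}(\xi)\in\mathcal K_l$, even when $\Sigma\not\preceq S$. The set $\mathcal K_l$ is convex. It is closed in total variation because integrals of nonnegative functions are lower semicontinuous. The reweighting factors lie in $[e^{-1},e]$, so Theorem 2.2 applies at every update.

We will also use
$$Q_l\nabla q_{k,w}=k\,q_{k-1,w}\,Q_lw,\qquad\|q_{k-1,w}\|_4^2\le(4k)^{k-1}|w|^{2k-2}.\tag{B.3}$$
The inequality follows from Jensen's inequality and Theorem 2.1 for a linear function. The Poincaré inequality in block $l$ gives $\|q_{k,w}-\mathsf E_{l-1}q_{k,w}\|\le\|Q_l\nabla q_{k,w}\|$. Thus (4.2) and (B.3) show that the integrals defining $\phi$ converge.

*Step 2. Decomposition of the residual.* Condition on the past of a given round. Put
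$$h=f-\phi,\qquad h_l=(\mathsf E_l-\mathsf E_{l-1})h,\qquad D_l=\|Q_l\nabla h_l\|^2.$$
The $h_l$ are orthogonal, and $\|h_l\|^2\le D_l$ by the Poincaré inequality in block $l$. Since $h$ has degree at most $k$,
$$\|\nabla h\|^2\le k\operatorname{Var}_\gamma(h)\le k\sum_{l=1}^{J+1}D_l.\tag{B.4}$$

The polynomial $\phi$ does not depend on the last block, so $Q_{J+1}\nabla h_{J+1}=Q_{J+1}\nabla f$. Testing against unit vectors in that block and using Cauchy–Schwarz gives
$$|Q_{J+1}\nabla f(x)|^2\le k^2\lambda_{J+1}\int(x\cdot y)^{2k-2}\bar\mu(dy).$$
Together with (4.1), this yields
$$D_{J+1}\le k^2(2k)^{k-1}\lambda_{J+1}\le36\Lambda/M.\tag{B.5}$$

*Step 3. Two moments of the update.* Fix $l\le J$ and write $\epsilon=M^{-2}$. By (B.1),
$$Q_l\nabla h_l=\operatorname{Re}\int Q_l\nabla q_{k,w}\,(\kappa_l^*-\kappa_l)(dw).$$
This function depends only on the first $l$ blocks and equals $\mathsf E_lQ_l\nabla h$. Consequently,
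$$\mathbb E_x\int\Gamma_l\,d(\kappa_l^*-\kappa_l)=\mathbb E_x[Q_lg\cdot Q_l\nabla h_l(x)]\ge D_l-\epsilon\sqrt{D_l}\ge\frac{D_l-\epsilon^2}2.\tag{B.6}$$

For fixed $w$, the function $Q_l\nabla h\cdot w$ is a polynomial of degree at most $k-1$. Cauchy–Schwarz, (B.3) and Theorem 2.1 with $q=4$ give
$$\mathbb E_x\Gamma_l(w)^2\le2k^2(12k)^{k-1}|w|^{2k-2}\Big(\mathbb E_x|Q_l\nabla h(x)\cdot w|^2+\epsilon^2\sum_{j\in I_l}|w_j|^2\Big).$$
Both $\kappa_l^*$ and $\kappa_l$ belong to $\mathcal K_l$, and neither depends on the new point $x$. Integrating and applying (4.2), we obtain
$$\mathbb E_x\int\Gamma_l^2\,d(\kappa_l^*+\kappa_l)\le\Lambda\lambda_l\big(\|Q_l\nabla h\|^2+M\epsilon^2\big).\tag{B.7}$$

*Step 4. Decrease of entropy.* Let $H_l$ and $H_l^+$ be the values of $\mathrm{KL}(\kappa_l^*\|\kappa_l)$ before and after the round. We use Theorem 2.2, the bound $e^s\le1+s+s^2$ for $|s|\le1$, and $|\chi(s)-s|\le s^2/4$. They give
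$$\begin{aligned}
H_l-H_l^+&\ge\int\chi(\eta_l\Gamma_l)\,d\kappa_l^*-\log\int e^{\chi(\eta_l\Gamma_l)}d\kappa_l\\
&\ge\eta_l\int\Gamma_l\,d(\kappa_l^*-\kappa_l)-2\eta_l^2\int\Gamma_l^2\,d(\kappa_l^*+\kappa_l).
\end{aligned}$$
By (B.6), (B.7) and the choice of $\eta_l$,
$$\frac{\mathbb E_x[H_l-H_l^+]}{\eta_l}\ge\frac{D_l}2-\frac{\|Q_l\nabla h\|^2}{4k}-M\epsilon^2.$$
Sum over $l\le J$ and use (B.4), (B.5) and $JM\epsilon^2\le1/M$:
$$\sum_{l\le J}\frac{\mathbb E_x[H_l-H_l^+]}{\eta_l}\ge\frac{\|\nabla h\|^2}{4k}-\frac{19\Lambda}M.$$
By (B.2) and (4.1), the initial value of $\sum_lH_l/\eta_l$ is at most $576k^2\Lambda$. Summing over the $M$ rounds and using convexity, the average $\bar f$ satisfies
$$\mathbb E\|\nabla(f-\bar f)\|^2\le2400k^3\Lambda/M.$$

*Step 5. Final averages.* We have $\|\nabla f\|^2\le k^2(2k)^{k-1}\le\Lambda$. Hence the replacement in step 3 of the algorithm never increases the gradient error, and leaves a squared error of at most $9\Lambda$. Including the event $\Sigma\not\preceq S$, we get
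$$\mathbb E\|\nabla(f-\bar f)\|^2\le\frac{2400k^3\Lambda}{M}+18\Lambda e^{-M/2}\le\frac{(Ck)^k}M.$$
Given $\bar f$, each of the two averages in step 4 of the algorithm has mean square error at most $2\|\nabla(f-\bar f)\|^2/M+2M^{-4}$. For the scalar average this uses the Poincaré inequality. Also,
$$\|f-\hat f\|^2=\operatorname{Var}_\gamma(f-\bar f)+|\gamma(f-\hat f)|^2.$$
Both claimed bounds follow with $M$ in place of $N$. The cost is $32M+2kM\le18kM$ queries.

*Step 6. Allocation over degrees.* One query at the origin gives the normalization and $f_1$, while $f_0=1$. For $k\ge2$, run Algorithm 1 with the largest power of two $M\ge2$ such that $18kM\le2^{-k}(N-1)$. Then $M\ge N/C^k$, which gives the bounds after enlarging $C$. If no such $M$ exists, then $N\le C^k$ and the output zero satisfies them. At most $N$ queries are used. No query point depends on an earlier reply. ∎

**Proof of Proposition 4.3.** Take $\rho=r$. For a sequence $\mathbf h=(h_k)$ of polynomials with $\deg h_k\le k$, define
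$$\|\mathbf h\|_*=\sum_k\frac{(12r)^k}{k!}\|h_k\|.$$
Let $\mathbf f(\mu)$ be the sequence of moment forms of $\mu$. Its norm is at most $C'$. By Theorem 2.1,
$$\big\||h_k|+|\nabla h_k|+|\nabla^2h_k|\big\|_{32}\le31^{k/2}(1+\sqrt k+k)\|h_k\|\le2\cdot12^k\|h_k\|.$$
Thus $\Delta\le2\|\mathbf f(\mu)-\mathbf f(\hat\mu)\|_*$ for any $\hat\mu$. This settles $N<5$, where we only query the origin.

For $N\ge5$, run Proposition 4.1 independently five times with $\lfloor N/5\rfloor$ queries each. By Minkowski's inequality, each output satisfies $\mathbb E\|\mathbf f(\mu)-\hat{\mathbf f}^{(j)}\|_*^2\le C'/N$. The median $\Delta_0$ of these five distances therefore satisfies
$$\mathbb P(\Delta_0>s)\le10\Big(\frac{C'}{Ns^2}\Big)^3,\qquad\text{and hence}\qquad\mathbb E\Delta_0^4\le\frac{C'}{N^2}.$$
Choose $\hat\mu$ to minimize the median of $\|\mathbf f(\hat\mu)-\hat{\mathbf f}^{(j)}\|_*$ up to $1/N$. Any two sets of three among five indices intersect. Hence $\|\mathbf f(\mu)-\mathbf f(\hat\mu)\|_*\le2\Delta_0+1/N$, which proves the claim. ∎

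## C Proofs of Section 5

**Proof of Proposition 5.1.** Condition on $\hat\mu$ and define
$$\mathcal D(a,z)=\hat B(a,z)^{-1}\Big(\mathbb E_G\big[(|F|+|\nabla F|+|\nabla^2F|)^2(az+bG)\big]\Big)^{1/2}.$$
For $z\sim\gamma$, the vector $az+bG$ also has law $\gamma$. Hölder's and Jensen's inequalities, with Lemma 3.1, give $\|\mathcal D(a,\cdot)\|_{16}\le C'\Delta$.

*Step 1. Error of the surrogate velocity.* Write $E=m-\hat m$. Then
$$E=\frac{(V-\hat V)-m(B-\hat B)}{\hat B}.$$
Put $V_2=\mathbb E\nabla^2L(az+bG)$, so that $\nabla m=a(V_2/B-mm^\top)$ and $|V_2/B|\le r^2$. The same identity applies to the ratio $V_2/B$. It follows that
$$|E|+\|\nabla E\|_{\rm op}+|B/\hat B-1|\le C'\mathcal D.\tag{C.1}$$
Since $\|\pi_a/\gamma\|\le C'$, we get $\|E\|_{L^2(\pi_a)}\le C'\Delta$. Proposition 4.3 now gives the second assertion.

*Step 2. Error along the surrogate trajectory.* The surrogate flow carries $\hat\pi_{a_0}$ to $\hat\pi_a$. For $z\sim\pi_{a_0}$, two applications of Cauchy–Schwarz and Lemma 3.1 give
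$$\mathbb E\,\mathcal D(a,\hat z_a)^4\le\Big(\int\frac{\pi_{a_0}^2}{\hat\pi_{a_0}}\Big)^{1/2}\Big(\int\mathcal D(a,\cdot)^8\,\hat\pi_a\Big)^{1/2}\le C'\Delta^4.$$
Set $\mathcal I=\int_{a_0}^{a_1}\mathcal D(a,\hat z_a)^2da$. Averaging also over $\hat\mu$, we obtain
$$\mathbb E\mathcal I^2\le C'/N^2,\qquad\mathbb E\mathcal I\le C'/N.\tag{C.2}$$
Let $z_a$ be the exact trajectory from $z$. Gronwall's inequality and (C.1) give $|z_a-\hat z_a|\le C'\sqrt{\mathcal I}$. This proves the case $n=0$.

*Step 3. The correction.* Condition also on $z$, and abbreviate $\mathcal D_a=\mathcal D(a,\hat z_a)$. The second derivative of $E$ is bounded, so Taylor's formula and (C.1) give
$$|E(a,z_a)-E(a,\hat z_a)|\le C'\big(\mathcal D_a\sqrt{\mathcal I}+\mathcal I\big).$$
Evaluating at $(a,\hat z_a)$, we have
$$\mathbb E_G\Psi=\frac{V-\hat mB}{\hat B}=E\,\frac B{\hat B}.$$
Hence $|\mathbb E_G\Psi-E(a,\hat z_a)|\le C'\mathcal D_a^2$. Also $\mathbb E_G|\Psi|^2\le C'\mathcal D_a^2$.

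For each $a$, the last term of (5.1) therefore estimates $\int_{a_0}^aE(s,z_s)\,ds$ with bias at most $C'\mathcal I$ and variance at most $C'\mathcal I/n$. The exact trajectory satisfies
$$z_a=z+\int_{a_0}^a\hat m(s,z_s)\,ds+\int_{a_0}^aE(s,z_s)\,ds.$$
Subtract this from (5.1) and apply Gronwall's inequality to the root mean square difference. This gives
$$\mathbb E\big[|\tilde z_{a_1}-z_{a_1}|^2\mid\hat\mu,z\big]\le C'(\mathcal I^2+\mathcal I/n).$$
The claim follows from (C.2). ∎

## D Proofs of Section 6

### D.1 Upper bounds

For Theorem 6.3, by Lemma 3.1 it suffices to estimate $V/B$ at $(0,0)$ for a measure on the ball of radius $\rho=\rho_t$. Here
$$B=\sum_k\frac{\rho^k}{k!}\gamma(f_k)\ge1,\qquad V=\sum_{k\ne2}\frac{\rho^k}{k!}\gamma(\nabla f_k),$$
because $\gamma(\nabla f_2)=0$. Insert the estimates of Proposition 4.1 to obtain $\tilde B$ and $\tilde V$, and replace $\tilde B$ by $\max\{\tilde B,1\}$. For $j=2,3$,
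$$\sum_{k\ge j}\frac{\rho^k(Ck)^{k/2}}{k!}\le\sum_{k\ge j}\frac{(C\rho)^k}{\sqrt{k!}}\le C\rho^je^{C\rho^2}.$$
The root mean square errors of $\tilde B$ and $\tilde V$ are thus at most $C\rho^2e^{C\rho^2}/N$ and $C\rho^3e^{C\rho^2}/N$, respectively. We conclude with
$$|\tilde V/\tilde B-V/B|\le|\tilde V-V|+\rho|\tilde B-B|.$$

The upper bound in Theorem 6.4 follows from Proposition 5.1 and Lemma 3.1. For Theorem 6.5, apply Proposition 5.1 with $\lceil N/2\rceil$ queries for the surrogate and $n=\lfloor N/2\rfloor$. ∎

### D.2 Properties of the hard targets

**Proof of Lemma 6.2.** The function $\Phi$ is entire, so (6.1) defines replies for every symmetric $A$. Extend the algorithm arbitrarily to replies that no target produces. By Gram–Schmidt and padding, it can be simulated with exactly $K/2$ products $Wv_i$, for adaptively chosen orthonormal vectors $v_i$. Let $P$ be the projection onto their orthogonal complement.

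Suppose that, after $i$ products, the compression of $W$ to the complement of $v_1,\dots,v_i$ is conditionally GOE. The vector $v_{i+1}$ is conditionally fixed, so by rotation invariance we may take it as the first basis vector of that complement. The next product reveals the first row, which is independent of the remaining block. Induction proves part 1.

Write $A=A_0+sP$ with $s=\operatorname{tr}(PWP)/(2K^{3/2})$. The trace and the traceless part of a GOE matrix are independent. Given the transcript and $A_0$, the variable $s$ is therefore centered Gaussian with standard deviation $1/(2K)$. The values of $s$ for which $A$ is admissible and $|\hat{\mathcal T}-\mathcal T(A)|<\lambda\tau/(2K)$ lie in an interval of length $\tau/K$. Such an interval has probability at most $\mathbb P(|G_1|\le\tau)$. Subtracting the probability that $A$ is inadmissible proves part 2. ∎

We next compute the velocity of $\mu_A$. Put
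$$v=a\varrho A^{1/2}z',\qquad\omega(\theta)=\tfrac12b^2\varrho^2\theta^\top A\theta,\qquad U_A(a,z')=\mathbb Ee^{v\cdot\theta+\omega(\theta)}.$$
The two parts of $\mu_A$ have posterior weights proportional to $e^{-a\varrho z_0}$ and $e^{a\varrho z_0}U_A$. Thus $m=(m_0,m')$, where
$$m_0=\varrho\tanh\big(a\varrho z_0+\tfrac12\log U_A\big),\qquad m'=\frac{\varrho+m_0}{2U_A}\,A^{1/2}\,\mathbb E\big[\theta e^{v\cdot\theta+\omega(\theta)}\big].\tag{D.1}$$

**Lemma D.1.** *Let $A$ be admissible and $|z'|\le2\sqrt K$.*

1. *We have $0\le\log U_A\le2$ and $|m'|+|\nabla_{z'}\log U_A|\le C/\sqrt K$.*
2. *If $P$ is an orthogonal projection of rank $K/2$, $s>0$ and $A+sP$ is admissible, then $\log U_{A+sP}-\log U_A\ge c\varrho^2b^2s$.*
3. *If $|z_0|\le1$, then $\pi_a(z)\ge c\gamma(z)$, and $|m'-\beta Az'|\le C/K$ for some scalar $\beta\ge ca\varrho^2/K$.*

*Proof.* We have $|v|^2\le3K$ and $0\le\omega\le3/8$. Jensen's inequality and (2.1) give $1\le U_A\le e^2$. They also bound the fourth moment of $e^{v\cdot\theta}$ by $C$. For any scalar function $\varphi$, testing against unit vectors shows that
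$$|\mathbb E[\theta\varphi(\theta)]|\le K^{-1/2}\,\mathbb E[\varphi^2]^{1/2}.\tag{D.2}$$
This proves part 1.

For part 2, note that $U_A=\mathbb E\Phi(w^\top Aw)$ with $w=az'+bG\in\mathbb R^K$. The power series of $\Phi$ has nonnegative coefficients, so $\Phi'\ge\Phi'(0)=\varrho^2/(2K)$ on $[0,\infty)$. Therefore
$$U_{A+sP}-U_A\ge\frac{\varrho^2s}{2K}\,\mathbb E|Pw|^2\ge\frac{\varrho^2b^2s}4.$$
Both values lie in $[1,e^2]$, so the claim follows.

For part 3, use $B(a,z)\ge\frac12e^{-1/2}$ and $B(0,0)\le e^{1/2}$ to bound the density. The function $\omega$ is $1$-Lipschitz. By (D.2), Cauchy–Schwarz and (2.1), replacing $e^\omega$ by $e^{\mathbb E\omega}$ in the last expectation of (D.1) changes that expectation by at most $C/K$. By symmetry, $\mathbb E[\theta e^{v\cdot\theta}]=\beta_0v$, where
$$\beta_0=\frac{\mathbb E[\theta_1\sinh(|v|\theta_1)]}{|v|}\ge\frac1K,$$
with $\beta_0=1/K$ if $v=0$. Finally, $\varrho+m_0\ge c\varrho$ because $z_0\ge-1$ and $U_A\ge1$. Substitution in (D.1) completes the proof. ∎

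### D.3 Lower bounds

In each proof we fix the internal randomness of the algorithm; the bounds are uniform in it. The worst-case squared error is at least its expectation over $A$ restricted to the admissible event.

**Theorem 6.3.** Use part 3 of Lemma 3.1, with $K=2N+2$ and $\varrho=\min\{\rho_t,1\}/2$. The first coordinate of $m(0,0)$ is
$$\mathcal T(A)=\varrho\tanh\big(\tfrac12\log U_A(0,0)\big).$$
By Lemma D.1, it satisfies the hypothesis of Lemma 6.2 with $\lambda=c\varrho^3$. Take $\tau=1$. Since $\mathbb P(|G_1|\ge1)-2e^{-4}>1/4$, the root mean square error is at least $c\varrho^3/K$. ∎

For the other two theorems, take $\varrho=\min\{r,1\}/2$ and $K=\max\{2N,K_0\}$. Here $K_0$ is a sufficiently large even number depending only on $R$, $\sigma$ and the fixed times. The condition $d\ge C'N$ ensures $d\ge K+1$. Let
$$\mathcal Z=\big\{z:\ |z_0|\le1,\ |z'|\le\tfrac32\sqrt K\big\}.$$
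For large $K_0$ we have $\gamma(\mathcal Z)\ge2/3$. By Lemma D.1, $\pi_a\ge c\gamma$ on $\mathcal Z$ for every admissible $A$. It thus suffices to bound the error from below on $\mathcal Z$ for a point $z\sim\gamma$ independent of $A$.

**Theorem 6.4.** By Lemma 3.1, the output defines an estimate $\tilde m(z)$ of $m(a,z)$, where $a,b>0$. The point $z$ is independent of the transcript. Hence $|Pz'|^2\ge K/4$ with probability tending to one as $K\to\infty$.

Condition on the transcript and on such a point $z\in\mathcal Z$. Let $\Pi$ be the projection onto the vectors in the range of $P$ that are orthogonal to $\tilde m'(z)$. Its rank is at least $K/2-1$. By Lemma 6.2, $PWPz'$ is Gaussian with covariance at least $|Pz'|^2P$. Thus $\Pi Az'$ is Gaussian with covariance at least $\Pi/64$. A Gaussian measure of covariance $\Pi/64$ gives a ball the most mass when it is centered at the ball's center, so
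$$\mathbb P\big(|\Pi Az'|^2<K/256\big)\le\mathbb P\big(\chi^2_{K/2-1}<K/4\big)\longrightarrow0.$$
For large $K_0$, with probability at least $1/2$, the matrix $A$ is admissible, $z\in\mathcal Z$ and $|\Pi Az'|\ge\sqrt K/16$. On this event, part 3 of Lemma D.1 gives
$$|\tilde m'(z)-m'(a,z)|\ge|\Pi m'(a,z)|\ge\frac{ca\varrho^2}{\sqrt K}-\frac CK\ge\frac{c'}{\sqrt K}.\qquad∎$$

**Theorem 6.5.** Fix a starting point $z\in\mathcal Z$ and an admissible $A$. Since $|m|\le2\varrho\le1$, the exact trajectory satisfies $|z_a'|\le2\sqrt K$. Part 1 of Lemma D.1 gives
$$|z_a'-z'|\le C/\sqrt K,\qquad|\log U_A(a,z_a')-\log U_A(a,z')|\le C/K.$$
Let $\mathcal T(A)=\bar z(a_1)$, where $\bar z$ solves the scalar equation with $z'$ frozen:
$$\frac{d\bar z}{da}=\varrho\tanh\big(a\varrho\bar z+\tfrac12\log U_A(a,z')\big),\qquad\bar z(a_0)=z_0.$$
By Gronwall's inequality, $\mathcal T(A)$ differs from the first coordinate of $z_{a_1}$ by at most $C_1/K$, for an absolute constant $C_1$.

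Let $D(a)$ be the difference between the scalar solutions for admissible matrices $A+sP$ and $A$, with $s>0$ and $P$ as in Lemma 6.2. The arguments of $\tanh$ stay in $[-2,2]$. By the mean value theorem,
$$\frac{dD}{da}=\vartheta(a)\Big(a\varrho D+\tfrac12\log\frac{U_{A+sP}(a,z')}{U_A(a,z')}\Big),\qquad D(a_0)=0,$$
with $c\varrho\le\vartheta\le\varrho$. Variation of constants and part 2 of Lemma D.1 yield
$$D(a_1)\ge\lambda s,\qquad\lambda=c\varrho^3\int_{a_0}^{a_1}(1-a^2)\,da>0.$$

Apply Lemma 6.2 to the first coordinate of $\hat\psi/\zeta_{T_1}$, with $\tau=2(C_1+1)/\lambda$. With probability at least $\mathbb P(|G_1|\ge\tau)-2e^{-K}$, the matrix $A$ is admissible and
$$|\hat\psi/\zeta_{T_1}-z_{a_1}|\ge\frac{C_1+1}K-\frac{C_1}K=\frac1K.$$
This probability is at least $c'$ when $K_0$ is large. Integrating over $z\in\mathcal Z$ gives $\mathcal E_{\rm flow}(N)\ge c'/K\ge c'/N$. ∎
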